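# Separating Quality, History-Dependent Selection and Assimilate-Contrast Effects under Forgetful Rating Displays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ratings of an item mix three things: what users think of it, how displayed ratings change who posts, and how they change what is posted. Debiasing methods fit these components to rating logs, but it has been unclear whether logs determine them. We prove that they do, with no parametric form and no convergence assumption, under the following conditions. Items share one selection and distortion mechanism, and the first rating of an item is undistorted. Later ratings have full support and remain informative, uniformly in the history. Opinion vectors stay away from the boundary of the simplex and have a bounded density across items. Finally, the display eventually hides how the history began, as a histogram together with the latest ratings does. We also obtain a rate when the density is bounded below on a convex support, and the display forgets exponentially fast and has polynomially many states. Logs of polynomially many items then suffice to estimate an item's opinion vector from $n$ ratings with error of order $n^{-1/2}$ in probability. This order is optimal even for a known mechanism. The estimator is not claimed to be computationally efficient. Counterexamples show that the display, density and full-support conditions cannot simply be removed.

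**Index Terms**—Online rating system, assimilate-contrast effects, selection bias, identifiability, quality estimation

## 1 INTRODUCTION

A rating system is useful to the extent that its ratings reveal what users think. Controlled experiments show that displaying earlier opinions changes later ones [2], [3]. Users move toward a displayed score that is close to their own experience and can move away from one that is far from it, which is the assimilate-contrast effect [4]. The display also changes who decides to post [5], [6]. A high average may therefore reflect quality, a lucky start, or the silence of those who disagree.

Xie *et al.* [1] built a probabilistic model that combines assimilate-contrast effects with selection bias and rating recency, and asked how these effects influence quality estimation. They showed that the aggregate opinion converges to the intrinsic one if the bias contracts toward it. They did not analyze general hybrid populations, in which some users read the aggregate and others read recent ratings. They also fitted the assimilate-contrast function to logs, but did not show that logs determine it.

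There is good reason for doubt. Differences in quality can be imitated exactly by reinforcement among identical items [10], [11], which is why influence is often measured through experiments [2], [3], [12]. Two questions follow. *(1) Do rating logs determine quality, selection and distortion when all three are unknown? (2) How much accuracy is lost by not knowing the mechanism?*

Our answers use the order of ratings. Suppose two histories start differently but lead to the same display. Later users cannot tell them apart, whereas the log can. The relative frequency of the two beginnings, among items with the same later ratings, is asymptotically a function of the item's opinion vector alone. The difficulty is that this function is unknown and need not be injective. We overcome it with a rigidity theorem. Our contributions are:

- **Identification.** Consider a shared mechanism with an undistorted first rating and uniformly positive, uniformly invertible later responses. If opinion vectors are uniformly positive with a bounded density, and the display is forgetful, then the law of the logs determines the opinion distribution, the distortion probabilities and the relative posting propensities (Theorem 2). Hybrid populations are covered, and ratings may lock in or fail to converge.
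- **Estimation.** Suppose also that the density is bounded below on a convex support and the display is quickly forgetful. Then polynomially many items give the optimal order $n^{-1/2}$ for quality (Theorem 3) and a polynomial rate for the mechanism (Theorem 4).
- **Limits.** Identification can fail if the display shows the whole ordered history, if full support is dropped, or if the opinion distribution is discrete (Theorem 5).

Section 2 gives the model and Section 3 the main analysis. Sections 4 and 5 apply it to quality estimation and to learning the mechanism. Section 6 gives the counterexamples, Section 7 discusses related work, and Section 8 concludes.

## 2 ONLINE RATING MODEL

We first describe how ratings are generated, then what users see, and finally our assumptions.

### 2.1 Modeling Opinions, Selection and Distortion

Ratings lie in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. Let $\mathcal O$ be the simplex of probability row vectors on $\mathcal M$, with vertices $e_1,\dots,e_M$. Each item has an *opinion vector* $o\in\mathcal O$, drawn independently from an unknown law $\Pi$. It is the distribution of intrinsic ratings among users who would post if no history were displayed.

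A *history* is a finite word $w$ over $\mathcal M$. After history $w$, users with intrinsic rating $r$ post with relative propensity $\mu_w(r)\in(0,1]$. Only ratios of these propensities matter. Such a user posts rating $m$ with probability $K_w(r,m)$. Put
$$W_w(r,m)=\mu_w(r)K_w(r,m).$$
Given $o$ and the history $w$, the next rating has law
$$f_w(o)=\frac{oW_w}{oW_w\mathbf 1},\tag{1}$$
where $\mathbf 1$ is the all-ones column vector. The family $W$ is common to all items, and different items evolve independently.

A *model* is a pair $\theta=(\Pi,W)$. We write $R_1,R_2,\dots$ for an item's ratings and $R_{\le k}$ for the first $k$ of them. Let $P_x(w)$ be the probability that the ratings begin with $w$ when $o=x$. The logs of many items reveal only the mixture
$$P(w)=\int P_x(w)\,\Pi(dx).$$

In [1], a posted rating is $r$ plus a random bias with mean $s_{u,k}\Theta(\Gamma_u(w)-r)$. Here $s_{u,k}$ is the susceptibility of user $u$, $\Gamma_u(w)$ is her initial opinion, and $\Theta$ is the assimilate-contrast function. If these user traits are independent of $r$, averaging over users gives a matrix $K_w$ as above. Selection in [1] does not depend on the history, so there $\mu_w\equiv1$, and our $o$ is their $\widetilde{\boldsymbol o}_i$.

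### 2.2 Modeling the Display

A *display* is an equivalence relation $\sim$ on histories, where $w\sim w'$ means that users cannot distinguish them. Equivalent histories have equal length, and $w\sim w'$ implies $wm\sim w'm$ for every $m\in\mathcal M$. The operator knows the display and records the full order of ratings.

**Definition 1.** *Fix equivalent histories $u^1\sim\dots\sim u^M$ of length $\ell$, where $u^a$ begins with $a$. Let $\tau$ be the first $t$ such that $R_{\le t}$ is equivalent to a history beginning with $u^M$. The display is* forgetful *if such histories exist and $\tau<\infty$ almost surely. It is* quickly forgetful *if, for some $b\ge1$, we also have $P[\tau>L]\le be^{-L/b}$ for all $L$, and there are at most $bn^b$ classes of histories of length $n$ for all $n\ge1$.*

**Hybrid display.** Let $w\sim w'$ when the two histories have the same histogram and the same latest $j$ ratings, for a fixed $j\ge0$. Take $u^a$ to be an ordering of $\mathcal M$ that starts with $a$, followed by $j$ ones. Once $R_{\le t-j}$ contains every level $j+1$ times, it can be rearranged to begin with $u^M$, so $\tau\le t$. Under Assumption 1 below, each level always has probability at least $\epsilon$. Hence this display is quickly forgetful.

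The hybrid display covers arbitrary mixtures of users who react to the average, to the histogram with any weights on rating levels, or to the latest ratings with any order-based weights. We do not treat weights that depend on time stamps.

### 2.3 Assumptions

Fix $\epsilon\in(0,1/M)$ and let $\mathcal O_\epsilon=\{x\in\mathcal O:\min_m x_m\ge\epsilon\}$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the largest absolute row sum.

**Assumption 1 (regular model).** *The law $\Pi$ is supported on $\mathcal O_\epsilon$, and $W_\emptyset=I$. For $w\ne\emptyset$, all entries of $W_w$ are at least $\epsilon$ and $\|W_w^{-1}\|\le1/\epsilon$. If $w\sim w'$, then $W_w=W_{w'}$.*

**Remark:** The first rating is also treated as ground truth in [1, Sec. 5.2]. Positivity is a uniform version of the full-support hypothesis of [1, Thm. 4]. Invertibility says that ratings keep some information about opinions. We impose no continuity, monotonicity or contraction on $w\mapsto W_w$. For example, most users may copy the most frequent displayed rating.

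**Assumption 2.** *The law $\Pi$ has a density at most $D$ with respect to volume on $\mathcal O$.*

**Assumption 3.** *The density of $\Pi$ lies in $[1/D,D]$ on some unknown convex set and vanishes outside it.*

Below, $C$ and $c$ are positive constants that may change between occurrences. They depend only on $M,\epsilon,\ell,D$ and, for quickly forgetful displays, on $b$.

## 3 THEORETICAL ANALYSIS

We first treat a known mechanism. We then show what the order of ratings reveals, and finally show that this determines the model. *All proofs are in the appendix.*

### 3.1 A Known Mechanism

**Lemma 1.** *For a regular model there are estimators $S_k\in\mathcal O_\epsilon$, computed from $W$ and $R_{\le k}$, such that $P_x[|S_k-x|>t]\le Ce^{-ckt^2}$ for all $x\in\mathcal O_\epsilon$, $k\ge1$ and $t>0$.*

**Remark:** Every candidate model thus assigns an opinion vector to a long sequence of ratings. The issue is whether two models that fit the same logs assign the same vector.

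### 3.2 What the Order of Ratings Reveals

Define the *order ratios*
$$\kappa_a(x)=P_x(u^a)/P_x(u^M),\qquad a=1,\dots,M-1.$$
Let $\theta'$ be a second regular model for the same display, and mark its objects with primes. Fix $n$ and put
$$\delta=\sum_{|w|=n}|P(w)-P'(w)|.$$

We couple the models as follows. Draw $R_{\le n}$ from $P$. Given these ratings, draw $o$ from its posterior under $\theta$ and, independently, $o'$ from its posterior under $\theta'$. Then $(o,R_{\le n})$ has its law under $\theta$, and the law of $(o',R_{\le n})$ is within $L^1$ distance $\delta$ of its law under $\theta'$. Write $\mathbb P$ and $\mathbb E$ for this coupling, and set
$$Y=|\kappa(o)-\kappa'(o')|,\qquad \eta=\big(\mathbb E Y^2+\delta+1/n\big)^{1/2}.$$

**Lemma 2.** *For regular models and every integer $1\le L\le\sqrt n$,*
$$\mathbb EY^2\le C/n+C\,P[\tau>L]+C^L\delta .$$

**Remark:** Two models that fit the logs must nearly agree on each item's order ratios. They could still disagree on its opinion vector, because $\kappa$ and $\kappa'$ may differ and may be many-to-one.

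### 3.3 Rigidity and Identification

**Theorem 1 (rigidity).** *Let $\theta,\theta'$ be regular models for a display with histories $u^1,\dots,u^M$ as in Definition 1.*

*(i) If $\theta$ satisfies Assumption 2, then $\mathbb E|o-o'|^2\le C\eta^c$.*

*(ii) If $\theta$ satisfies Assumption 3, then $\mathbb P[|o-o'|>t\eta]\le Ct^{-c}$ for all $t\ge1$.*

**Remark:** The proof has three ideas. A short history locates $o$ and $o'$ well enough for the order ratios to determine each from the other. Both models must then predict the next rating alike, so by (1) a projective map nearly sends $o$ to $o'$. Because the short history leaves $o$ uncertain, this map must nearly intertwine $\kappa$ and $\kappa'$ on the whole simplex. The undistorted first rating then forces it to be close to the identity.

**Theorem 2 (identification).** *Let $\theta$ satisfy Assumptions 1 and 2, with a forgetful display. Let $\theta'$ be any regular model for that display with $P'=P$. Then $\Pi'=\Pi$, and for every history $w$,*
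$$K'_w=K_w\quad\text{and}\quad \mu'_w\ \text{is proportional to}\ \mu_w .$$
*Moreover, $S'_k\to o$ almost surely under $\theta$.*

**Remark:** No density is required of $\Pi'$. In particular, the logs rule out every regular model in which items are identical and differ only by luck. They also distinguish users who stay silent from users who change their rating. Selection that is present even with an empty display is part of the definition of $o$, and is not removed.

## 4 APPLICATION I: QUALITY ESTIMATION

We observe $n$ ratings for each of $N$ training items and for one target item. The estimator has two steps.

1. **Model inference.** From a finite net of regular models, select $\widehat\theta$ by the minimum distance method [22] applied to the training items.
2. **Debiasing.** Output $\widehat o$, the estimator $S_n$ of Lemma 1 computed with $\widehat W$ on the target item.

The procedure uses only $\epsilon$, the display and its constants. The net is specified in Appendix D.

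**Theorem 3.** *Suppose Assumptions 1 and 3 hold and the display is quickly forgetful. There is a constant $\gamma$, depending only on $M,\epsilon,\ell,D,b$, such that if $n\ge2$ and $N\ge n^\gamma$, then*
$$\mathbb P\big[|\widehat o-o|>t/\sqrt n\big]\le Ct^{-c}\qquad\text{for all }t\ge1 .$$
*Conversely, every estimator, even one that knows $\theta$, has error greater than $c/\sqrt n$ with probability at least $c$.*

**Remark:** With enough items, ignorance of selection and distortion does not change the order of the error. The upper bound passes to every Lipschitz quality score, such as $\sum_m mo_m$. The exponent $\gamma$ is not optimized, and step 1 is an exhaustive search.

## 5 APPLICATION II: LEARNING THE MECHANISM

Write $[W]$ for a matrix divided by the sum of its entries. The matrix $[W_w]$ determines $K_w$ and the ratios of the $\mu_w(r)$.

**Theorem 4.** *Under the conditions of Theorem 3, for $1\le k<n$ and the target item's history $w=R_{\le k}$,*
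$$\mathbb E\,\big\|[\widehat W_w]-[W_w]\big\|\le Ck^{2M}n^{-c}.$$

We next return to the assimilate-contrast function of [1], [4].

**Corollary 1.** *Under the conditions of Theorem 2, suppose that for all $r$ and $w\neq\emptyset$,*
$$\sum_m (m-r)K_w(r,m)=s_{|w|}\,\Theta(\Gamma(w)-r),$$
*where $\Gamma(w)$ is the average rating, all $s_k>0$, and $\Theta$ is continuous on $[1-M,M-1]$. Then $P$ determines $\Theta$ up to a positive factor.*

**Remark:** That factor can be absorbed into $s_k$, so it cannot be determined. The logs do determine where users assimilate and where they contrast, even under unknown history-dependent selection.

## 6 LIMITS OF EXTENSIONS

In the next theorem, "regular" allows a smaller value of $\epsilon$.

**Theorem 5.**

*(a) Suppose the display shows the whole ordered history. For every regular $\theta$ and every law $\Pi'$ on $\mathcal O_\epsilon$ with the same mean as $\Pi$, some regular model with opinion law $\Pi'$ has $P'=P$.*

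*(b) Suppose $W_w=I$ for all $w$, so that full support fails, and $\Pi$ is any law on $\mathcal O_\epsilon$. Then some regular model with the histogram display and identical items has $P'=P$.*

*(c) Let $M=2$ and let the display show the histogram and the latest rating. There is a regular model with two distinct opinion vectors that has the same $P$ as a regular model with identical items.*

**Remark:** Part (b) is the classical confounding of heterogeneity with reinforcement [10], [11], and part (a) uses the same idea. Theorem 2 escapes it because later ratings are noisier than the first, so the order carries information, and because the display hides that order.

## 7 RELATED WORK

Influence from historical ratings has been measured through randomized experiments [2], [3] and natural experiments [12]. Models fitted to ordinary logs include herding models [7], [8], assimilate-contrast models [1], [4], and models of the decision to post [5], [6]. For a single product, Xie *et al.* [8] show that likelihood maximization with unrestricted herding parameters overfits, and they turn to a linear specification. Liu *et al.* [9] adjust votes using an ignorability assumption and a logistic model. Acemoglu *et al.* [13] study learning under display-dependent selection when the model is known. To our knowledge, earlier work does not identify quality, history-dependent selection and opinion-dependent distortion together without a functional form.

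The confounding of heterogeneity with contagion goes back at least to Feller [10]. Hill *et al.* [14] characterize the exchangeable two-color urn processes. Gelastopoulos *et al.* [11] construct reinforcement models that imitate heterogeneous populations. Theorem 2 gives conditions under which no regular imitation exists.

Comparing sequences that differ in the order of outcomes is a device from panel econometrics, notably Chamberlain [15]. There the comparison eliminates the individual effect, whereas we use it to measure that effect. Kasahara and Shimotsu [16] identify finite mixtures of dynamic choice models. Hu and Shum [17] allow continuous latent states under injectivity conditions on operators, and Bunting [18] treats continuous heterogeneity in structural choice models. Our setting has a continuous latent vector, finitely many rating levels, no covariates and no time homogeneity. Lemma 3 below is a quantitative form of Aumann's agreement argument [19].

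## 8 CONCLUSION

For regular models with a bounded opinion density and a forgetful display, rating logs separate quality, history-dependent selection and assimilate-contrast effects. Under Assumption 3 and quick forgetting, polynomially many items give the same order of accuracy as a known mechanism. We leave open a computationally efficient estimator, the optimal number of items, and mechanisms that vary across items.

## REFERENCES

[1] H. Xie, M. Zhong, X. Shi, X. Zhang, J. Zhong, and M. Shang, "Probabilistic modeling of assimilate-contrast effects in online rating systems," *IEEE Trans. Knowl. Data Eng.*, DOI 10.1109/TKDE.2023.3292352.

[2] M. J. Salganik, P. S. Dodds, and D. J. Watts, "Experimental study of inequality and unpredictability in an artificial cultural market," *Science*, vol. 311, 2006.

[3] L. Muchnik, S. Aral, and S. J. Taylor, "Social influence bias: A randomized experiment," *Science*, vol. 341, 2013.

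[4] X. Zhang, H. Xie, J. Zhao, and J. C. S. Lui, "Understanding assimilation-contrast effects in online rating systems: Modelling, debiasing, and applications," *ACM Trans. Inf. Syst.*, vol. 38, 2019.

[5] C. Lin, D. Liu, H. Tong, and Y. Xiao, "Spiral of silence and its application in recommender systems," *IEEE Trans. Knowl. Data Eng.*, vol. 34, 2022.

[6] W. W. Moe and D. A. Schweidel, "Online product opinions: Incidence, evaluation, and evolution," *Marketing Science*, vol. 31, 2012.

[7] T. Wang, D. Wang, and F. Wang, "Quantifying herding effects in crowd wisdom," in *Proc. KDD*, 2014.

[8] H. Xie, M. Zhong, D. Lian, Z. Wang, and E. Chen, "Analytical and empirical study of herding effects in recommendation systems," arXiv:2408.10895.

[9] C. Liu, Y. Wang, and M. Lee, "Counterfactual voting adjustment for quality assessment and fairer voting in online platforms with helpfulness evaluation," in *Proc. ICML*, 2025.

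[10] W. Feller, "On a general class of 'contagious' distributions," *Ann. Math. Statist.*, vol. 14, 1943.

[11] A. Gelastopoulos, L. Sage, and A. van de Rijt, "Reinforcement generates systematic differences without heterogeneity," *Proc. Natl. Acad. Sci.*, 2025.

[12] G. Lederrey and R. West, "When sheep shop: Measuring herding effects in product ratings with natural experiments," in *Proc. WWW*, 2018.

[13] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Learning from reviews: The selection effect and the speed of learning," *Econometrica*, vol. 90, 2022.

[14] B. M. Hill, D. Lane, and W. Sudderth, "Exchangeable urn processes," *Ann. Probab.*, vol. 15, 1987.

[15] G. Chamberlain, "Heterogeneity, omitted variable bias, and duration dependence," in *Longitudinal Analysis of Labor Market Data*. Cambridge Univ. Press, 1985.

[16] H. Kasahara and K. Shimotsu, "Nonparametric identification of finite mixture models of dynamic discrete choices," *Econometrica*, vol. 77, 2009.

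[17] Y. Hu and M. Shum, "Nonparametric identification of dynamic models with unobserved state variables," *J. Econometrics*, vol. 171, 2012.

[18] J. Bunting, "Continuous permanent unobserved heterogeneity in dynamic discrete choice models," arXiv:2202.03960.

[19] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, 1976.

[20] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, Sec. 2.6.

[22] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001, Chs. 6–7.

## APPENDIX: PROOFS

For a scalar or vector polynomial $p$, write $\|p\|=\sup_{\mathcal O}|p|$. We use three published results.

**(R) Remez inequality [20].** If $p$ has degree at most $d$ and $\|p\|>0$, then $\operatorname{vol}\{x\in\mathcal O:|p(x)|\le t\|p\|\}\le C_Mt^{1/d}$. Consequently, a probability measure on $\mathcal O$ with density at most $B$ satisfies $\int|p|\ge c_{M,d}B^{-d}\|p\|$.

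**(L) Łojasiewicz inequality [21].** Let $F_1,F_2\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $F_2$ vanishes wherever $F_1$ does, then $F_2\le CF_1^c$ for some $C$ and some $c\in(0,1]$.

**(Y) Yatracos' minimum distance estimate [22].** Given a finite family $\mathcal N$ of laws and $N$ independent samples from $P$, one can select $\widehat P\in\mathcal N$ with
$$\mathbb E\|\widehat P-P\|_1\le3\min_{Q\in\mathcal N}\|Q-P\|_1+C\sqrt{\log(2|\mathcal N|)/N}.$$

By Assumption 1, each $f_w$ is $C$-Lipschitz on $\mathcal O$ and has entries at least $\epsilon$ on $\mathcal O_\epsilon$. Hence
$$|\log P_x(w)-\log P_y(w)|\le C|w|\,|x-y|,\qquad x,y\in\mathcal O_\epsilon.\tag{2}$$
Also,
$$\kappa_a(x)=\frac{x_aA_a(x)}{x_MB_a(x)},\tag{3}$$
where $A_a$ and $B_a$ are products of $2\ell-2$ linear forms with coefficients in $[\epsilon,1]$. Thus $\kappa$ and its derivatives up to order three are bounded by $C$ on $\mathcal O_\epsilon$. Derivatives are taken within the affine hull of $\mathcal O$. The same facts hold for $\theta'$.

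### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $Z_j=e_{R_j}W_w^{-1}$ with $w=R_{\le j-1}$. Then $\|Z_j\|_1\le1/\epsilon$, and under $P_x$ the conditional mean of $Z_j$ is $x/(xW_w\mathbf 1)$. So the average of $Z_1,\dots,Z_k$ is $\bar Z=\lambda x+\xi$, where $\lambda\ge1$ and $\xi$ is an average of bounded martingale differences.

Choose $\widehat\lambda\ge0$ and $S_k\in\mathcal O_\epsilon$ to minimize $\|\widehat\lambda S_k-\bar Z\|_1$. Then $\|\widehat\lambda S_k-\lambda x\|_1\le2\|\xi\|_1$. Summing coordinates gives $|\widehat\lambda-\lambda|\le2\|\xi\|_1$, so $\|S_k-x\|_1\le4\|\xi\|_1$. Azuma's inequality completes the proof. ∎

**Proof of Lemma 2.** Let $w=R_{\le n}$ satisfy $\tau\le L$. Choose $v$, depending only on $R_{\le\tau}$, with $R_{\le\tau}\sim u^Mv$. Let $w^a$ be $w$ with its first $\tau$ ratings replaced by $u^av$, and put $\widehat\kappa_a=P(w^a)/P(w^M)$. Equivalent histories have the same continuation law, so
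$$P_x(w^a)=\kappa_a(x)\Lambda(x)P_x(w),\qquad \Lambda(x)=\frac{P_x(u^Mv)}{P_x(R_{\le\tau})}\ge\epsilon^L,$$
with $\kappa_M=1$. Writing $\Pi_w$ for the posterior, we get
$$\widehat\kappa=\int\kappa\Lambda\,d\Pi_w\Big/\int\Lambda\,d\Pi_w .$$
In particular $|\widehat\kappa|\le C$.

Let $X(x)=\sqrt n\,|x-S_n|$. By (2) and $\tau\le\sqrt n$, we have $|\log(\Lambda(x)/\Lambda(S_n))|\le CX(x)$. Jensen's inequality gives
$$n|\widehat\kappa-\kappa(S_n)|^2\le C\Big(\int Xe^{CX}d\Pi_w\int e^{CX}d\Pi_w\Big)^2\le C\int e^{CX}d\Pi_w .$$
The right side has bounded mean by Lemma 1. Hence $\mathbb E[|\widehat\kappa-\kappa(o)|^2;\tau\le L]\le C/n$. The same argument under $\theta'$, followed by a change of measure, gives $\mathbb E[|\widehat\kappa'-\kappa'(o')|^2;\tau\le L]\le C/n+C\delta$.

Finally, $P(w)\le\epsilon^{-L}P(w^M)$ and
$$P(w^M)\,|\widehat\kappa_a-\widehat\kappa_a'|\le|P(w^a)-P'(w^a)|+C|P(w^M)-P'(w^M)| .$$
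Each map $w\mapsto w^a$ is at most $M^L$-to-one. Summing over $w$ and using boundedness gives $\mathbb E[|\widehat\kappa-\widehat\kappa'|^2;\tau\le L]\le C^L\delta$. On $\{\tau>L\}$ we use $Y\le C$. ∎

### B. Four Auxiliary Lemmas

Conditioning on $w$ means conditioning on $R_{\le|w|}=w$. Let $\delta_w$ be the $L^1$ distance between the two models' conditional laws of $R_{\le n}$ given $w$. The triangle inequality gives $\sum_{|w|=k}P(w)\delta_w\le2\delta$.

**Lemma 3 (agreement).** *For $|w|<n$ and measurable maps $\phi,\phi':\mathcal O_\epsilon\to\mathcal O$,*
$$\mathbb E\big[|f_w(o)-f'_w(o')|^2\,\big|\,w\big]\le C\delta_w+C\,\mathbb E\big[|o'-\phi(o)|+|o-\phi'(o')|\,\big|\,w\big].$$

*Proof.* Let $m$ be the next rating. Put $\xi=e_m-f_w(o)$, $\xi'=e_m-f'_w(o')$ and $\Delta=\xi'-\xi$. Put $U=f_w(o)-f'_w(\phi(o))$ and $U'=f_w(\phi'(o'))-f'_w(o')$. Then
$$|\Delta|^2=\langle\Delta-U',\xi'\rangle-\langle\Delta-U,\xi\rangle+\langle U',\xi'\rangle-\langle U,\xi\rangle .$$
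The Lipschitz property bounds the first two terms. The last has conditional mean zero because $U$ is a function of $o$. The third has conditional mean zero under $\theta'$, hence at most $C\delta_w$ under the coupling. ∎

**Lemma 4 (posterior spread).** *Let $D_w$ be the essential supremum of the density of $\Pi_w$, and let $k\ge1$. Under Assumption 2, $\sum_{|w|=k}P(w)D_w\le Ck^{M-1}$. Under Assumption 3, $D_w\le Ck^{M-1}$ for every $w$ of length $k$.*

*Proof.* Let $V\subseteq\mathcal O_\epsilon$ be convex and let $x\in V$. Applying (2) on $x+(V-x)/k$ gives
$$\int_VP_y(w)\,dy\ge ck^{1-M}\operatorname{vol}(V)P_x(w).$$
The posterior density at $x$ is at most $DP_x(w)/P(w)$. For the first claim, take $V=\mathcal O_\epsilon$ and sum over $w$. For the second, take the convex set of Assumption 3. It has volume at least $1/D$, and $P(w)\ge D^{-1}\int_VP_y(w)\,dy$. ∎

Let $J$ and $J'$ be the absolute Jacobian determinants of $\kappa$ and $\kappa'$ on $\mathcal O_\epsilon$. Define the set of nearly critical values
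$$\mathcal Z_s=\kappa(\{J\le s\})\cup\kappa'(\{J'\le s\}).$$

**Lemma 5 (critical values).** *There is $c_1\in(0,1]$ such that the following hold for $0<s\le1$.*

*(a) If $J(z)\ge s$, then $|\kappa(x)-\kappa(y)|\ge c_1s|x-y|$ for all $x,y\in\mathcal O_\epsilon$ within distance $c_1s$ of $z$. The same holds for $\kappa'$ and $J'$.*

*(b) Under Assumption 2, $\mathbb P[\operatorname{dist}(\kappa(o),\mathcal Z_s)\le s]\le Cs^c$. In particular, $\mathbb P[J(o)\le s]\le Cs^c$.*

*Proof.* (a) The smallest singular value of the derivative $\mathrm d\kappa(z)$ is at least $cs$, and $\mathrm d\kappa$ is Lipschitz on the convex set $\mathcal O_\epsilon$.

(b) By (3), $p=\det(\mathrm d\kappa)\prod_a(x_MB_a)^2$ is a polynomial of bounded degree with $|p|\le J$ on $\mathcal O_\epsilon$. At $e_M$, in the coordinates $x_1,\dots,x_{M-1}$, the derivative of $\kappa$ is diagonal with entries $A_a(e_M)/B_a(e_M)$. So $\|p\|\ge c$, and (R) gives $\mathbb P[J(o)\le s]\le Cs^c$.

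The set $\{J>s\}$ is covered by $Cs^{1-M}$ balls on which $\kappa$ is injective, by (a). A change of variables gives $\mathbb P[\kappa(o)\in E]\le Cs^c+Cs^{-M}\operatorname{vol}(E)$ for every Borel set $E$. Optimizing $s$ yields
$$\mathbb P[\kappa(o)\in E]\le C\operatorname{vol}(E)^c.\tag{4}$$

Now cover $\{J'\le s\}$ by $Cs^{(1-M)/2}$ balls of radius $\sqrt s$ centered in that set. Let $\lambda_i\le C$ be the singular values of $\mathrm d\kappa'$ at one center. The $s$-neighborhood of the image of that ball lies in a box with sides $C\sqrt s\,(\lambda_i+\sqrt s)$. Since $\prod_i\lambda_i\le s$, we have $\prod_i(\lambda_i+\sqrt s)\le C\sqrt s$. The same reasoning applies to $\kappa$. So the $s$-neighborhood of $\mathcal Z_s$ has volume at most $C\sqrt s$, and (4) applies. ∎

For a matrix $\Phi$, define a homogeneous vector polynomial of degree $d=4\ell-2$ by
$$p_\Phi(x)_a=x_aA_a(x)\,y_MB'_a(y)-x_MB_a(x)\,y_aA'_a(y),\qquad y=x\Phi .$$
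It is the numerator of $\kappa_a(x)-\kappa'_a(x\Phi)$. Put
$$g_M=1,\qquad g_a=\frac{A_a(e_M)B'_a(e_M)}{B_a(e_M)A'_a(e_M)}\ \ (a<M),\qquad T(x)=\frac{(g_mx_m)_{m\in\mathcal M}}{\sum_mg_mx_m}.$$
The map $T$ is a bijection of $\mathcal O$ that depends only on the two models. Both $T$ and $T^{-1}$ are $C$-Lipschitz.

**Lemma 6 (projective rigidity).** *Let $\|\Phi\|,\|\Phi^{-1}\|\le1/\epsilon$, let $z,z'\in\mathcal O_\epsilon$, and let $\lambda\in[\epsilon,1/\epsilon]$. Then*
$$|z'-T(z)|\le C\big(\|p_\Phi\|+|z\Phi-\lambda z'|\big)^c .$$

*Proof.* Treat the coefficients of the linear forms in (3), for both models, as further variables in $[\epsilon,1]$. All variables then range over a compact semialgebraic set. By (L), it suffices to show that $p_\Phi\equiv0$ and $z\Phi=\lambda z'$ imply $z'=T(z)$.

Let $\mathcal C$ be the set of strictly positive $x\in\mathbb R^M$ for which $y=x\Phi$ is strictly positive. It is open and contains $z$. On $\mathcal C$,
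$$\frac{y_a/y_M}{x_a/x_M}=\frac{A_a(x)B'_a(y)}{B_a(x)A'_a(y)}\in[c,C].\tag{5}$$
Therefore, for every $m$,
$$c\,\frac{x_m}{\|x\|_1}\le\frac{y_m}{\|y\|_1}\le C\,\frac{x_m}{\|x\|_1}.$$
Since $\Phi$ is invertible, the lower bound shows that $\mathcal C$ is closed in the open orthant. So $\mathcal C$ is the whole open orthant.

Letting $x\to e_m$ in the upper bound shows that $e_m\Phi$ is a positive multiple of $e_m$. Thus $\Phi$ is diagonal. Letting $x\to e_M$ in (5) gives $\Phi_{aa}/\Phi_{MM}=g_a$, and hence $z'=T(z)$. ∎

### C. Proof of Theorem 1

We may assume that $\eta$ is below a small constant, since otherwise both claims hold after enlarging $C$. Set
$$\sigma=\eta^{1/(48Md)},\qquad k=\lceil\sigma^{-3}\rceil .$$
Then $k<\eta^{-2}\le n$.

**Step 1: typical histories.** Define the events
$$H=\{|S_k-o|\le c_1\sigma,\ |S'_k-o'|\le c_1\sigma\},\qquad G=\{J(S_k)\ge\sigma,\ J'(S'_k)\ge\sigma\}.$$
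Lemma 1 gives $\mathbb P[H^c]\le Ce^{-c/\sigma}+\delta\le C\eta^2$. On $H\setminus G$, either $J(o)\le C\sigma$ or $J'(o')\le C\sigma$. If also $Y\le\sigma$, then $\kappa(o)$ is within $\sigma$ of $\mathcal Z_{C\sigma}$. By Lemma 5(b) and $\mathbb EY\le\eta$, we get $\mathbb P[G^c]\le C\eta^c$.

The event $G$ depends only on $R_{\le k}$. Call a history $w$ of length $k$ *typical* if $G$ holds for it and
$$\mathbb E[Y^2+\mathbb 1_{H^c}\mid w]+\delta_w\le\eta,\qquad D_w\le k^M .$$
By Markov's inequality, the first of these inequalities fails with probability at most $C\eta$. By Lemma 4, the second fails with probability at most $C/k$, and it never fails under Assumption 3. Let $\mathcal E$ be the event that $H$ holds and $R_{\le k}$ is typical. Then
$$\mathbb P[\mathcal E^c]\le C\eta^c,\qquad\text{and under Assumption 3,}\quad\mathbb P[G\setminus\mathcal E]\le C\eta.\tag{6}$$

**Step 2: the relation between $o$ and $o'$.** Fix a typical $w$. Let $\phi(x)$ be a measurably chosen minimizer of $|\kappa'(y)-\kappa(x)|$ over $y\in\mathcal O_\epsilon$ with $|y-S'_k|\le c_1\sigma$. Define $\phi'$ symmetrically. On $H$, Lemma 5(a) gives
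$$|o'-\phi(o)|+|o-\phi'(o')|\le CY/\sigma .$$
Put $\Delta=f_w(o)-f'_w(o')$. By Lemma 3,
$$\mathbb E[|\Delta|^2\mid w]\le C\eta^{1/2}/\sigma\le C\eta^{1/4}.$$

Let $\Phi=W_w(W'_w)^{-1}$ and $\lambda=(oW_w\mathbf 1)/(o'W'_w\mathbf 1)$. They satisfy the bounds required in Lemma 6. Multiplying $\Delta$ by $(W_w')^{-1}$ shows that $|o\Phi-\lambda o'|\le C|\Delta|$. The expression defining $p_\Phi$ is homogeneous in $y$, so $|p_\Phi(o)|\le C(Y+|\Delta|)$.

The polynomial $p_\Phi$ is fixed once $w$ is given, while $o$ has conditional density at most $k^M$. By (R),
$$\|p_\Phi\|\le Ck^{Md}\,\mathbb E\big[|p_\Phi(o)|\,\big|\,w\big]\le Ck^{Md}\eta^{1/8}\le C\eta^{1/16}.$$
Lemma 6 and Jensen's inequality give $\mathbb E[|o'-T(o)|\mid w]\le C\eta^c$. Given $w$, the event $H$ has probability at least $1/2$ and confines $o$ and $o'$ to fixed balls of radius $c_1\sigma$. Therefore
$$|o'-T(o)|\le C\eta^c\quad\text{throughout }\mathcal E.\tag{7}$$

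**Step 3: the first rating.** By (6) and (7), $\mathbb E|o'-T(o)|\le C\eta^c$. Apply Lemma 3 with $w=\emptyset$, $\phi=T$ and $\phi'=T^{-1}$. Since $f_\emptyset$ and $f'_\emptyset$ are the identity, we obtain $\mathbb E|o-o'|^2\le C\eta^c$. This proves (i).

It follows that $|T(x)-x|\le C\eta^c$ for some $x\in\mathcal O_\epsilon$, which forces $|g_a-1|\le C\eta^c$ for all $a$. So (7) becomes
$$|o-o'|\le C\eta^c\quad\text{throughout }\mathcal E.\tag{8}$$

**Step 4: the two ratio functions differ by $O(\eta)$.** From now on Assumption 3 holds. Put $\rho=\|p_I\|$. Since
$$\kappa_a-\kappa'_a=(p_I)_a/(x_M^2B_aB'_a),$$
we have $|p_I|\le|\kappa-\kappa'|$ on $\mathcal O_\epsilon$, and $\kappa-\kappa'$ has $C^2$ norm at most $C\rho$ there. By (R) and part (i),
$$\rho\le C\,\mathbb E|p_I(o)|\le C\,\mathbb E[Y+|o-o'|]\le C\eta^c .$$

By Lemma 5(b), fix a constant $s$ such that $\operatorname{dist}(\kappa(o),\mathcal Z_s)>s$ with probability at least $1/2$. Take a smooth function $\chi_0:\mathbb R^{M-1}\to[0,1]$ with $C^2$ norm at most $C$ that is $0$ within distance $s/2$ of $\mathcal Z_s$ and $1$ beyond distance $s$. Define
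$$h(x)=\mathrm d\kappa(x)^{-1}\big(\kappa(x)-\kappa'(x)\big)\ \text{ if }J(x)>s,\qquad h(x)=0\ \text{ otherwise}.$$
Put $\psi(x)=\chi_0(\kappa(x))h(x)$ and $F(x)=\langle\psi(x),e_{R_1}-x\rangle$. Then $|h|\le C\rho$. The cutoff vanishes near $\{J\le s\}$, so $\psi$ and $F$ have $C^2$ norms at most $C\rho$ on $\mathcal O_\epsilon$.

We claim that, outside an event of probability at most $C\eta$,
$$|F(o')-F(o)-\mathrm dF(o)h(o)|\le C\rho\,(Y+\rho^2).\tag{9}$$
Discard $H^c$, $G\setminus\mathcal E$ and $\{Y>s/8\}$, whose total probability is at most $C\eta$. Two cases remain.

- Suppose $J(o)\le s$ or $J'(o')\le s$. Then $\kappa(o)$ and $\kappa(o')$ are both within $Y+C\rho\le s/4$ of $\mathcal Z_s$. Every term on the left of (9) is zero.
- Suppose $J(o)>s$ and $J'(o')>s$. Then $G$ holds because $H$ does, and so $\mathcal E$ holds. By (8) and Lemma 5(a), $|o-o'|\le C|\kappa(o)-\kappa(o')|\le C(Y+\rho)$. Moreover,
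$$\kappa(o')-\kappa(o)=\kappa(o)-\kappa'(o)+O(Y+\rho|o-o'|).$$
Expanding the left side gives $o'-o=h(o)+O(Y+\rho^2)$. Taylor's formula for $F$ now gives (9).

On the discarded event, the left side of (9) is at most $C\rho$. Since $\mathbb E[e_{R_1}\mid o]=o$, and the analogous identity holds under $\theta'$,
$$\mathbb EF(o)=0,\qquad|\mathbb EF(o')|\le C\rho\delta,\qquad\mathbb E[\mathrm dF(o)h(o)]=-\mathbb E\big[\chi_0(\kappa(o))|h(o)|^2\big].$$
Taking expectations therefore gives
$$\mathbb E\big[\chi_0(\kappa(o))|h(o)|^2\big]\le C\rho(\eta+\rho^2).$$
With probability at least $1/2$ the cutoff equals $1$, and then $|h(o)|\ge c|p_I(o)|$. By (R), $|p_I(o)|\ge c\rho$ with probability at least $3/4$. So the left side is at least $c\rho^2$. Since $\rho$ is small, we conclude that $\rho\le C\eta$.

**Step 5: the tail bound.** It suffices to treat $1\le t\le2/\eta$. Let $r=t^{-\beta}$, where the constant $\beta\in(0,1/2]$ is smaller than the exponent in (8). On $\mathcal E\cap\{J(o)>r\}$, Lemma 5(a) applies and gives $|o-o'|\le C(Y+\rho)/r$. By (6), Lemma 5(b) and Markov's inequality,
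$$\mathbb P[|o-o'|>t\eta]\le C\eta^c+Cr^c+C/(tr)\le Ct^{-c}.$$
This proves (ii). ∎

### D. Proofs of Theorems 2–4 and Corollary 1

**Proof of Theorem 2.** Here $\delta=0$ for every $n$. Lemma 2 with $L=\lfloor\sqrt n\rfloor$ shows that $\eta\to0$, so $\mathbb E|o-o'|\to0$ by Theorem 1(i). Hence, for every history $w$ and every Lipschitz function $F$,
$$\int F(x)P_x(w)\,\Pi(dx)=\int F(x)P'_x(w)\,\Pi'(dx).$$
So $\Pi=\Pi'$, and $f_w=f'_w$ on a set of positive volume. The quadratic polynomial
$$q_w(x)=(xW'_w\mathbf 1)\,xW_w-(xW_w\mathbf 1)\,xW'_w$$
therefore vanishes on $\mathcal O$. Every $x\in\mathcal O$ is then a left eigenvector of $W_w(W'_w)^{-1}$, so this matrix is scalar. This gives the claims on $K_w$ and $\mu_w$. Finally, $P'_x=P_x$ for all $x$, so Lemma 1 and the Borel–Cantelli lemma give $S'_k\to o$ almost surely. ∎

**Proof of Theorem 3.** For the upper bound we may assume $n$ is large. Lemma 2 with $L=\lceil b\log n\rceil$ gives a constant $\alpha\ge1$ such that $\delta\le n^{-\alpha}$ implies $\eta\le C/\sqrt n$.

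Changing $o$ and all matrix entries by at most $\zeta$ changes the law of $R_{\le n}$ by at most $Cn\zeta$ in $L^1$. There are polynomially many distinct matrices $W_w$ with $|w|<n$. Choose each from a net of mesh $n^{-\alpha-2}$ in the compact set of admissible matrices. Move $\Pi$ onto a net of $\mathcal O_\epsilon$ of the same mesh, which has polynomially many points, and choose its weights from an $L^1$ net of mesh $n^{-\alpha-1}$.

This gives a family $\mathcal N$ of regular models, with $\log|\mathcal N|\le n^C$, that approximates every regular law of $R_{\le n}$ within $Cn^{-\alpha-1}$. By (Y), for a large enough $\gamma$ the selected model satisfies $\mathbb E\delta\le Cn^{-\alpha-1}$. Hence $\delta\le n^{-\alpha}$ except with probability $C/n$.

Condition on such a training sample, and apply the coupling to the target item with $\theta'=\widehat\theta$. We have $|\widehat o-o|\le|S'_n-o'|+|o'-o|$. Lemma 1 and Theorem 1(ii) give the stated tail bound, up to an additive $C/n$. That term is absorbed because only $t\le2\sqrt n$ matters.

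For the lower bound, the convex set in Assumption 3 has volume at least $1/D$ and bounded diameter, so it contains a ball of constant radius. By the chain rule, the Kullback–Leibler divergence between the laws of $R_{\le n}$ under $P_x$ and $P_y$ is at most $Cn|x-y|^2$. Let $r=c/\sqrt n$ with $c$ small, and fix a tangent vector $z$ with $|z|=3r$. For any estimator, Pinsker's inequality gives
$$P_x[|\widehat o-x|>r]+P_{x+z}[|\widehat o-x-z|>r]\ge1/2 .$$
The training items are independent of the target, so they do not affect this bound. Integrate over $x$ in the concentric ball of half the radius, and use the lower bound on the density. ∎

**Proof of Theorem 4.** Condition on a training sample as above. Apply Lemma 3 with identity maps, average over $w=R_{\le k}$, and use Theorem 1(i). This gives $\mathbb E|f_w(o)-f'_w(o')|\le Cn^{-c}$, and hence $\mathbb E|q_w(o)|\le Cn^{-c}$. Lemma 4 and (R) yield $\mathbb E\|q_w\|\le Ck^{2M}n^{-c}$.

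The proof of Theorem 2 shows that $\|q_w\|=0$ forces $[W_w]=[W'_w]$. So (L) gives $\|[W_w]-[W'_w]\|\le C\|q_w\|^c$. Jensen's inequality gives the claim, and the exceptional training samples contribute at most $C/n$. ∎

**Proof of Corollary 1.** Suppose $(s',\Theta')$ describes a second regular model with the same $P$. By Theorem 2, $s_k\Theta=s'_k\Theta'$ on $k^{-1}\mathbb Z\cap[1-M,M-1]$ for every $k$. If $\Theta\equiv0$, continuity gives $\Theta'\equiv0$. Otherwise $\Theta$ is nonzero at a point of one such grid, say for $k_0$. The ratio $s_k/s'_k$ is then the same for all multiples $k$ of $k_0$. The union of those grids is dense, so $\Theta'$ is that positive multiple of $\Theta$. ∎

### E. Proof of Theorem 5

Let $p(w)$ be the law of the next rating given $w$ under $P$. Its entries are at least $\epsilon$. Given a law $\Pi'$ with the same mean as $\Pi$, set $W'_\emptyset=I$ and define, by induction on $|w|$,
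$$W'_w=\lambda I+\mathbf 1v_w,\qquad v_w=p(w)-\lambda\bar o'(w),\qquad\lambda=\epsilon/2 .$$
Here $\bar o'(w)$ is the posterior mean in the new model, which involves only matrices of shorter histories.

The matrix $W'_w$ is stochastic, with entries at least $\epsilon/2$. Its inverse is $(I-\mathbf 1v_w)/\lambda$, which has norm at most $4/\epsilon$. Since $\bar o'(w)W'_w=p(w)$, we have $P'=P$. This proves (a).

If $\Pi'$ is a point mass, then $W'_w$ depends only on $p(w)$. It therefore respects any display that $p$ respects. In (b) the ratings are exchangeable, so $p(w)$ depends only on the histogram. This proves (b).

For (c), it remains to construct a regular two-point model whose $p(w)$ respects the display. For $k\ge1$, define
$$\iota(1^k)=2,\qquad\iota(1^k2)=1,\qquad\iota(2^k)=-2,\qquad\iota(2^k1)=-1,$$
and let $\iota=0$ on all other histories. Each listed history is alone in its equivalence class. So the function
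$$\Lambda(w)=2^{\,2(n_1(w)-n_2(w))+\iota(w)}$$
respects the display, where $n_m(w)$ counts the ratings equal to $m$. We have $\Lambda(1)=16$ and $\Lambda(2)=1/16$. For $w\ne\emptyset$, the ratios $r_m=\Lambda(wm)/\Lambda(w)$ satisfy $r_1\in\{2,4,8\}$ and $r_2\in\{1/2,1/4,1/8\}$.

Let $\pi$ be the positive probability vector with $\pi_1r_1+\pi_2r_2=1$, and let $\widetilde\pi=(\pi_1r_1,\pi_2r_2)$. Let $W_w$ have rows $(16\widetilde\pi-\pi)/15$ and $(16\pi-\widetilde\pi)/15$. These finitely many matrices are positive, stochastic and invertible.

For $x=(1,16)/17$ and $y=(16,1)/17$, we have $xW_w=\pi$ and $yW_w=\widetilde\pi$. Hence $P_y(w)/P_x(w)=\Lambda(w)$. With $\Pi$ uniform on $\{x,y\}$, the model is regular and
$$p(w)=\frac{\pi+\Lambda(w)\widetilde\pi}{1+\Lambda(w)},$$
which respects the display. ∎
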